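# SHARP RATES AND EFFICIENCY FOR KERNEL OPTIMAL MATCHING UNDER MISSPECIFICATION

Claude

*Autonomous unpublished manuscript*

Kernel optimal matching (KOM) is known to be $\sqrt n$-consistent when the outcome regression lies in the reproducing kernel Hilbert space being balanced, and consistent otherwise if the kernel is universal. We determine its worst-case rate between these two cases. If the outcome regression and the treatment odds have smoothness $s,t\in[0,1]$ relative to a bounded kernel, and the kernel has effective-dimension and leverage exponents $\gamma\le\omega$, the error of KOM is of order $n^{-\min\{1,\ s+t,\ s+2-\gamma-\omega\}/2}$. The exponent is sharp for all values of the four parameters, and KOM is efficient whenever the rate is $n^{-1/2}$. The result holds for the original nonnegative weights and penalty, without augmentation or sample splitting. For Gaussian and sufficiently smooth Matérn kernels on regular designs, it implies that KOM is efficient if either the outcome regression or the odds is well specified. We also find the limit law of well-specified KOM over subsets of the control sample.

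**1. Introduction.** Matching and weighting estimate a treatment effect by making the control sample resemble the treated sample. In the generalized optimal matching of Kallus [1], the weights minimize the squared worst-case imbalance over a class of functions plus a variance penalty. Kernel optimal matching (KOM) takes this class to be the unit ball of a reproducing kernel Hilbert space (RKHS). Its main guarantee [1, Thm. 13] has two cases. If the outcome regression $f_0$ is in the RKHS, the error is $O_p(n^{-1/2})$. If it is not, but the kernel is universal, the error is $o_p(1)$.

Later work has mostly refined the first case. Wong and Chan [2] prove $\sqrt n$-consistency for a related method. Hirshberg, Maleki and Zubizarreta [3] prove efficiency for weights without sign constraints when $f_0$ is in the RKHS, and Mou et al. [4] study that model without overlap. Kong [5] proves efficiency for unconstrained weights over a Donsker class that contains, up to scale, both $f_0$ and the Riesz representer. Other results add an outcome regression to the weights [6, 7].

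For misspecified outcomes, Yu and Szepesvári [8] give rates for kernel mean matching, all slower than $n^{-1/2}$. Newey and Robins [9] show that smoothness of the propensity can compensate for a rough outcome in cross-fitted spline estimators. Footnote 4 of [3] anticipates such compensation for unconstrained kernel weights and defers the question.

In this paper, we give a sharp answer, and we give it for the nonnegative weights that KOM normally uses. We bound the bias by a product. One factor is the approximation error of $f_0$. The other is the sum of the approximation error of the treatment odds and a term measuring the influence of each unit on its own weight (Thm. 1). The bound yields the rate in the abstract, and efficiency whenever
$$s\ \ge\ \max\{1-t,\ \gamma+\omega-1\}$$
(Thm. 2). The well-specified case is the endpoint $s=1$. Outside this region, $\sqrt n$-consistency fails in the worst case (Thm. 3). For weights that select a subset of the controls, we strengthen the $O_p(n^{-1/2})$ bound of [1] to a normal limit and identify the size of the matched sample (Thm. 5).

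The proofs compare KOM with oracle weights that are feasible and nearly satisfy its optimality conditions. This avoids any analysis of which sign constraints are active. We use two constructions. The first combines leave-one-out stability, as in [10], with self-concordance, as in [11]. The second uses sums over distinct indices, a device borrowed from higher-order influence functions [12].

**2. Kernel Optimal Matching.** In this section we recall the estimator and define the quantities that govern its error.

2.1. *Setting.* We follow the notation of [1]. The observations $(X_i,T_i,Y_i)$, $i\le n$, are iid, with binary treatment $T_i$ and $Y_i=Y_i(T_i)$. The control and treated index sets are $\mathcal T_0,\mathcal T_1$, of sizes $n_0,n_1$. Let $P$ be the law of $X$, let $\|\cdot\|_P$ be the norm of $L_2(P)$, and put
$$f_0(x)=\mathbb E[Y(0)\mid X=x],\quad p(x)=\mathbb P(T=1\mid X=x),\quad r=\frac p{1-p},\quad \pi=\mathbb P(T=1).$$

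ASSUMPTION 1. *For $z=0,1$, $\mathbb E[Y(z)\mid X,T]=\mathbb E[Y(z)\mid X]$.*

ASSUMPTION 2. *We have $f_0\in L_2(P)$. For constants $\kappa>0$ and $R<\infty$, we have $\pi\ge\kappa$ and, almost surely, $p(X)\le1-\kappa$ and $\operatorname{Var}(Y(0)\mid X)\le R$.*

The estimand is $\mathrm{SATT}=n_1^{-1}\sum_{\mathcal T_1}(Y_i(1)-Y_i(0))$. Weights $W$ that depend only on $X_{1:n},T_{1:n}$ give the estimator $\hat\tau_W=n_1^{-1}\sum_{\mathcal T_1}Y_i-\sum_{\mathcal T_0}W_iY_i$. With $\epsilon_i=Y_i(0)-f_0(X_i)$,
$$\hat\tau_W-\mathrm{SATT}=B(W;f_0)+\frac1{n_1}\sum_{\mathcal T_1}\epsilon_i-\sum_{\mathcal T_0}W_i\epsilon_i,\tag{2.1}$$
where $B(W;f)=n_1^{-1}\sum_{\mathcal T_1}f(X_i)-\sum_{\mathcal T_0}W_if(X_i)$. Given $X_{1:n},T_{1:n}$, the $\epsilon_i$ are independent and centered.

Let $\mathcal K$ be a measurable kernel with separable RKHS $(\mathcal H,\|\cdot\|)$, and let $\mathfrak B(W)=\sup_{\|f\|\le1}B(W;f)$. The method $\mathrm{KOM}(\mathcal W,\mathcal K,\lambda)$ returns a minimizer over $W\in\mathcal W$ of
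$$\mathfrak B^2(W)+\lambda\|W\|_2^2 .$$
The default set $\mathcal W^{\rm simplex}$ consists of nonnegative weights that sum to one. The set $\mathcal W^{\rm subsets}$ consists of uniform weights on a subset of the controls. We take $1\in\mathcal H$ throughout. For weights that sum to one, this can be arranged by replacing $\mathcal K$ with $\mathcal K+1$, which does not change the method.

DEFINITION 1. The estimator $\hat\tau_W$ is *efficient* if
$$\hat\tau_W-\mathrm{SATT}=\frac1{n\pi}\sum_{i=1}^n\{T_i-(1-T_i)r(X_i)\}\epsilon_i+o_p(n^{-1/2}).$$

This is the expansion of the augmented inverse propensity weighted (AIPW) estimator that uses the true $f_0$ and $p$. Let $\sigma_z^2(x)=\operatorname{Var}(Y(0)\mid X=x,T=z)$. The expansion implies that $\sqrt n(\hat\tau_W-\mathrm{SATT})$ has a centered normal limit with variance
$$\pi^{-1}\,\mathbb E[\sigma_1^2(X)+r(X)\sigma_0^2(X)\mid T=1].\tag{2.2}$$
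When $Y(1)$ has finite variance, it also implies that $\hat\tau_W$ attains Hahn's bound [13] for the population effect on the treated.

2.2. *Measuring Misspecification.* The approximation error of $f\in L_2(P)$ at the scale used by KOM is
$$a_n(f)=\min_{g\in\mathcal H}\big(\|f-g\|_P^2+\|g\|^2/n\big)^{1/2}.$$
It is $O(n^{-1/2})$ for $f\in\mathcal H$, and it is $o(1)$ for $f$ in the $L_2(P)$-closure of $\mathcal H$.

For a bounded kernel, let $(\mu_j,\phi_j)$ be the positive eigenvalues and orthonormal eigenfunctions of its integral operator on $L_2(P)$. For $s\in[0,1]$, set
$$\|f\|_{(s)}^2=\sum_j\mu_j^{-s}\,\mathbb E[f(X)\phi_j(X)]^2$$
if $f$ is in the closure of $\mathcal H$, and $\|f\|_{(s)}=\infty$ otherwise. Finiteness for $s=1$ means correct specification. Finiteness for $s=0$ is no restriction when $\mathcal H$ is dense in $L_2(P)$, as it is for a $C_0$-universal kernel on $\mathbb R^d$.

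Let $K_x=\mathcal K(x,\cdot)$ and $\Sigma=\mathbb E[K_X\otimes K_X]$. The leverage function and the effective dimension are
$$\ell_\mu(x)=\langle K_x,(\Sigma+\mu I)^{-1}K_x\rangle=\sup_{g\ne0}\frac{g(x)^2}{\|g\|_P^2+\mu\|g\|^2},\qquad N_n=\mathbb E\,\ell_{1/n}(X).$$
Since $\sum_j\mu_j<\infty$ and $N_n/n=\sum_j\mu_j/(n\mu_j+1)$, we always have $N_n=o(n)$. Bounds on these quantities are the usual source, capacity and embedding conditions of kernel regression [14].

**3. Rates and Efficiency.** In this section we bound the error of KOM without assuming correct specification, and we show that the resulting rate cannot be improved.

3.1. *A Product Bound on the Bias.*

THEOREM 1. *Suppose Asns. 1 and 2 hold and that*

(i) *$W$ is given by $\mathrm{KOM}(\mathcal W,\mathcal K,\lambda_n)$, with $\mathcal W^{\rm simplex}\subseteq\mathcal W$ and nonrandom $\lambda_n\in[\underline\lambda,\overline\lambda]\subset(0,\infty)$,*

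(ii) *$\mathcal K(x,x)\le R$ for all $x$, and $\|1\|^2\le R$,*

(iii) *for some $\omega\in[0,1]$ and all $\mu\in(0,1]$, $\ell_\mu(X)\le R\mu^{-\omega}$ almost surely, and*

(iv) *if $\omega<1$, then $p(X)\ge\kappa$ almost surely.*

*Let $\Lambda_n=(N_nn^{\omega-2})^{1/2}$. Then:*

(a) $B(W;f_0)=O_p\big(a_n(f_0)\,\{a_n(r)+\Lambda_n+n^{-1/2}\}\big)$.

(b) $n^{-1}\sum_{\mathcal T_0}\{n_1W_i-r(X_i)\}^2=O_p\big(a_n(r)^2+N_n/n\big)$.

*Both bounds are uniform over kernels and laws that share $\kappa,R,\omega,\underline\lambda,\overline\lambda$.*

For $\omega=1$, condition (iii) follows from (ii), and condition (iv) is empty. The theorem therefore applies to every bounded kernel on any covariate space, under the one-sided overlap assumed in [1]. A smaller $\omega$ improves the bound at the price of two-sided overlap.

3.2. *Efficiency.*

THEOREM 2. *Suppose the conditions of Thm. 1 hold and that*

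(v) *for some $\gamma\in[0,\omega]$ and all $\mu\in(0,1]$, $\mathbb E\,\ell_\mu(X)\le R\mu^{-\gamma}$, and*

(vi) *for some $s,t\in[0,1]$, $\|f_0\|_{(s)}\le R$ and $\|r\|_{(t)}\le R$.*

*Let $\chi=\frac12\min\{1,\ s+t,\ s+2-\gamma-\omega\}$. Then:*

(a) *$\hat\tau_W-\mathrm{SATT}=O_p(n^{-\chi})$, uniformly over kernels and laws that share the constants.*

(b) *If $s\ge\max\{1-t,\ \gamma+\omega-1\}$, then $\hat\tau_W$ is efficient for each fixed kernel and law.*

Part (b) includes the boundary of the region. The penalty $\lambda_n$ need not be tuned to any of the four exponents.

When $\gamma+\omega\le1$, the condition in (b) reduces to $s+t\ge1$. For a dense RKHS, its endpoints say that KOM is efficient if $f_0\in\mathcal H$ and the odds have no smoothness, and also if $r\in\mathcal H$ and $f_0$ is any square-integrable function.

3.3. *Sharpness.*

THEOREM 3. *There is a bounded kernel with the following property. Fix $s,t\in[0,1]$, $0\le\gamma\le\omega\le1$, and $\lambda_n$ as in (i). There are $c>0$ and laws $\mathbb P_n$, satisfying the conditions of Thm. 2 with constants free of $n$, under which KOM on the simplex has*
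$$\liminf_{n\to\infty}\ \mathbb P_n\big(|\hat\tau_W-\mathrm{SATT}|\ge cn^{-\chi}\big)\ge\tfrac13 .$$

Thus the region in Thm. 2(b) is exactly the region where these conditions guarantee uniform $\sqrt n$-consistency. The laws that produce the third term of $\chi$ have $p\equiv1/2$. That bias is created by the weighting itself, in a randomized experiment.

3.4. *Matérn and Gaussian Kernels.* Write $H^\beta$ for the $L_2$-Sobolev space of order $\beta$ on $[0,1]^d$, with $H^0=L_2$.

COROLLARY 4. *Suppose Asns. 1 and 2 and condition (i) hold, $p(X)\ge\kappa$, and $X$ has a density on $[0,1]^d$ that is bounded above and away from zero.*

(a) *Let $\mathcal K$ be the Matérn kernel with parameter $\nu>0$, and let $m=\nu+d/2$. If $r\in H^\alpha$ and $f_0\in H^\beta$ with $\alpha,\beta\in[0,m]$, then $\hat\tau_W$ is efficient provided that*
$$\alpha+\beta\ge m\qquad\text{and}\qquad\beta\ge d-m.$$

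(b) *Let $\mathcal K$ be the Gaussian kernel plus one. If $\|f_0\|_{(s)}$ and $\|r\|_{(t)}$ are finite and $s+t\ge1$, then $\hat\tau_W$ is efficient.*

For comparison, the $\sqrt n$ guarantee of [1] requires $\beta\ge m$.

EXAMPLE 1. Suppose the propensity is logistic in $X$, and use a Matérn kernel with $\nu\ge d/2$. Then $r\in H^m$ and $m\ge d$. Hence KOM is efficient for every $f_0\in L_2$, continuous or not.

EXAMPLE 2. If $\alpha+2\beta>d$, the Matérn kernel with $m=\alpha+\beta$ gives an efficient estimator. The standard product-rate condition for cross-fitted AIPW with rate-optimal nuisance estimates is $\alpha\beta>d^2/4$. It implies $\alpha+2\beta>\sqrt2\,d$, so the region for KOM is strictly larger. Cor. 4 does not reach the threshold $\alpha+\beta>d/2$, which higher-order estimators attain over Hölder classes [12].

**4. Matching with Subsets.** In this section we return to correct specification and treat two cases of [1, Thm. 13] that Thm. 1 omits: unbounded kernels and subset weights. Let $L=\operatorname{ess\,sup}r(X)$.

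THEOREM 5. *Suppose Asns. 1 and 2 hold and that*

(i) *$W$ is given by $\mathrm{KOM}(\mathcal W,\mathcal K,\lambda_n)$ with nonrandom $\lambda_n\in[\underline\lambda,\overline\lambda]\subset(0,\infty)$,*

(ii) *$\mathbb E[\mathcal K(X,X)\mid T=1]<\infty$, and*

(iii) *$f_0\in\mathcal H$, and $\mathcal H\cap L_2(P)$ is dense in $L_2(P)$.*

*Then:*

(a) *If $\mathcal W^{\rm simplex}\subseteq\mathcal W$, then $\mathfrak B(W)=o_p(n^{-1/2})$ and $\hat\tau_W$ is efficient.*

(b) *If $\mathcal W=\mathcal W^{\rm subsets}$ and $S$ is the selected subset, then $\mathfrak B(W)=o_p(n^{-1/2})$, $|S|/n_1\to1/L$ in probability, and*
$$\sqrt n(\hat\tau_W-\mathrm{SATT})\Rightarrow\mathcal N\big(0,\ \pi^{-1}\mathbb E[\sigma_1^2(X)+L\sigma_0^2(X)\mid T=1]\big).$$

Compared with (2.2), the cost of insisting on a subset is that the odds are replaced by their supremum. The result needs no smoothness of the propensity and no bound on the dimension. In contrast, one-to-one pair matching without replacement can be inconsistent when $L>1$ [15], and even with abundant controls its bias can matter from dimension four on [16].

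**5. Conclusion.** We determined the worst-case rate of KOM on the simplex under standard source, capacity and embedding conditions, and showed that KOM is efficient whenever that rate is parametric. Correct specification of the outcome regression is one endpoint of this region. Our lower bound concerns the class of kernels and laws with given exponents, so a particular kernel and design may do better. We have not determined the misspecified rate for subset weights, or treated kernels and penalties fitted to the outcomes.

## APPENDIX A: PROOFS

Constants $c,C$ depend only on the constants in the statement being proved. We abbreviate
$$\lambda=\lambda_n,\quad K_i=K_{X_i},\quad p_i=p(X_i),\quad q_i=1-p_i,\quad r_i=r(X_i),\quad \xi_i=T_i-(1-T_i)r_i.$$
Note that $\mathbb E[\xi_i\mid X_i]=0$ and $1+r_i\le1/\kappa$. We work with rescaled weights $w=n_1W$ and write
$$\Delta(w)=\sum_{\mathcal T_1}K_i-\sum_{\mathcal T_0}w_iK_i,\qquad \Delta(w;f)=\sum_{\mathcal T_1}f(X_i)-\sum_{\mathcal T_0}w_if(X_i).$$
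KOM minimizes $\lambda^{-1}\|\Delta(w)\|^2+\|w\|_2^2$, and $\Delta(w;f)=n_1B(W;f)$.

We use two facts repeatedly. For $z\in\mathbb R^n$, let $|z|_*^2=\|z\|_2^2+\|\sum_iz_iK_i\|^2$. Split $f=g+(f-g)$, where $g$ attains $a_n(f)$. The Cauchy–Schwarz and Markov inequalities give, simultaneously for all $z$,
$$\Big|\sum_iz_if(X_i)\Big|\le|z|_*\Big\{\|g\|^2+\sum_i(f-g)(X_i)^2\Big\}^{1/2}=|z|_*\,O_p\big(\sqrt n\,a_n(f)\big).\tag{A.1}$$
Next, $\operatorname{df}(A)=\operatorname{tr}A(A+I)^{-1}$ is monotone and concave on positive trace-class operators, and $\operatorname{df}(n\Sigma)=N_n$. By Jensen's inequality,
$$\mathbb E\operatorname{df}\Big(b\sum_iK_i\otimes K_i\Big)\le\max(1,b)N_n\qquad(b>0).\tag{A.2}$$

Our first construction needs only a bounded kernel.

LEMMA 6. *Suppose $p(X)\le1-\kappa$ and $\mathcal K(x,x)\le R$, and fix $\delta\in(0,1]$. There are weights $\tilde w$ with $|\tilde w_i-r_i|\le\delta r_i$, with $\tilde w_i=r_i$ whenever $K_i=0$, and with*
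$$\mathbb E\Big[\|\Delta(\tilde w)\|^2+\sum_{\mathcal T_0}(\tilde w_i-r_i)^2\Big]\le CN_n .$$
*This does not require $1\in\mathcal H$.*

PROOF. Put $\Gamma=2R/\kappa$, $M=4\Gamma/\delta$ and $\psi(x)=\delta M\log\cosh(x/M)$. Then $\psi'(x)=\delta\tanh(x/M)$, and $\log\psi''$ is $(2/M)$-Lipschitz. Write $\theta_i=\theta(X_i)$ for $\theta\in\mathcal H$. Let $\hat\theta$ minimize the strongly convex function
$$F(\theta)=\tfrac12\|\theta\|^2-\sum_i\xi_i\theta_i+\sum_{\mathcal T_0}r_i\psi(\theta_i),$$
and set $\tilde w_i=r_i\{1+\psi'(\hat\theta_i)\}$. The first two claims are immediate. The first-order condition is $\hat\theta=\Delta(\tilde w)$, so $\|\hat\theta\|\le Cn$. Taking its inner product with $\hat\theta$ gives
$$\|\hat\theta\|^2+V=\sum_i\xi_i\hat\theta_i,\qquad V=\sum_{\mathcal T_0}r_i\hat\theta_i\psi'(\hat\theta_i)\ge0.\tag{A.3}$$

Fix $i$, all covariates, and all treatments other than $T_i$. Let $F^z$ and $\theta^z$ be the objective and its minimizer when $T_i=z$, and let $D_i=\theta_i^1-\theta_i^0$. Averaging over $T_i$ and using $q_ir_i=p_i$,
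$$\mathbb E[\xi_i\hat\theta_i]=\mathbb E[p_iD_i]=\mathbb E[(1-T_i)r_iD_i].\tag{A.4}$$

We have $\nabla F^0(\theta^0)=0$ and $\nabla F^0(\theta^1)=bK_i$, where $b=1+r_i+r_i\psi'(\theta_i^1)\in[1,2/\kappa]$. Hence $\theta^1-\theta^0=b\bar H^{-1}K_i$, where $\bar H\succeq I$ is the Hessian of $F^0$ averaged along the segment from $\theta^0$ to $\theta^1$. It follows that $\|\theta^1-\theta^0\|_\infty\le\Gamma$. The Lipschitz bound on $\log\psi''$ then gives $\bar H\succeq\frac12\nabla^2F^0(\theta^0)$.

For $i\in\mathcal T_0$, this last Hessian equals $H=I+\sum_{j\in\mathcal T_0}r_j\psi''(\hat\theta_j)K_j\otimes K_j$. Therefore
$$D_i\le\min\{\Gamma,\ C\langle K_i,H^{-1}K_i\rangle\},\qquad i\in\mathcal T_0.$$
If $|\hat\theta_i|>M$, then $\Gamma\le\frac12\hat\theta_i\psi'(\hat\theta_i)$, because $\tanh1>1/2$. If $|\hat\theta_i|\le M$, then $\psi''(\hat\theta_i)\ge c$. Summing over the two kinds of units,
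$$\sum_{\mathcal T_0}r_iD_i\le\frac V2+C\sum_{\mathcal T_0}r_i\psi''(\hat\theta_i)\langle K_i,H^{-1}K_i\rangle=\frac V2+C\operatorname{df}(H-I).$$
By (A.2)–(A.4), $\mathbb E[\|\hat\theta\|^2+V/2]\le CN_n$. Finally, $\psi'(x)^2\le Cx\psi'(x)$, so $\sum_{\mathcal T_0}(\tilde w_i-r_i)^2\le CV$. $\square$

The next lemma lists the properties we need from the oracle weights. Let $h_n=1+\sqrt n\,\Lambda_n$.

LEMMA 7. *Under the conditions of Thm. 1, there are a random $\theta\in\mathcal H$ and weights $\tilde w$, nonnegative with probability tending to one, such that*
$$\|\Delta(\tilde w)-\lambda\theta\|^2+\sum_{\mathcal T_0}\{\tilde w_i-r_i-\theta(X_i)\}^2=O_p(h_n^2),\tag{A.5}$$
$$\Delta(\tilde w;f)=O_p\big(\sqrt n\,a_n(f)h_n\big)\quad\text{for each nonrandom }f\in L_2(P),\tag{A.6}$$
$$\sum_{\mathcal T_0}(\tilde w_i-r_i)^2=O_p(N_n).\tag{A.7}$$

PROOF. First let $\omega=1$, so that $h_n=1+\sqrt{N_n}$. Take $\tilde w$ from Lemma 6 with $\delta=1$, and take $\theta=0$. This gives (A.5) and (A.7). With $g$ attaining $a_n(f)$,
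$$\Delta(\tilde w;f)=\langle\Delta(\tilde w),g\rangle+\sum_i\xi_i(f-g)(X_i)-\sum_{\mathcal T_0}(\tilde w_i-r_i)(f-g)(X_i).$$
The middle term is centered and has variance at most $Cna_n(f)^2$. Cauchy–Schwarz applied to the other two terms gives (A.6).

Now let $\omega<1$.

*Step 1: the design.* Define
$$H=\lambda I+\sum_{i=1}^nq_iK_i\otimes K_i,\qquad G_{ij}=\langle K_i,H^{-1}K_j\rangle.$$
These depend only on $X_{1:n}$. Since $G$ is positive semidefinite and $q_i\ge\kappa$,
$$G_{ij}^2\le G_{ii}G_{jj},\qquad\sum_jG_{ij}^2\le G_{ii}/\kappa,\qquad\sum_iG_{ii}=O_p(N_n),\tag{A.8}$$
where the last bound uses (A.2).

We apply the operator Bernstein inequality [14, Thm. 27]. It states that if $A_i$ are iid self-adjoint Hilbert–Schmidt operators with $\|A_i\|\le b$ and $\mathbb EA_i^2\preceq Q$ for a trace-class $Q$, then for $x\ge1$, with probability at least $1-2e^{-x}$,
$$\Big\|\frac1n\sum_iA_i-\mathbb EA_1\Big\|\le\frac{4xby}{3n}+\sqrt{\frac{2x\|Q\|y}n},\qquad y=\log\frac{2e\operatorname{tr}Q}{\|Q\|}.$$
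Take $A_i=v_i\otimes v_i$ with $v_i=(\Sigma+I/n)^{-1/2}K_i$, and take $b=Rn^\omega$, $Q=b\Sigma(\Sigma+I/n)^{-1}$ and $x=\log n$. Condition (ii) gives $\|\Sigma\|\ge1/R$, so $y=O(\log n)$ and the bound tends to zero. Thus, with probability tending to one, $H\succeq cn(\Sigma+I/n)$ and
$$\max_iG_{ii}\le\bar\ell:=Cn^{\omega-1}.$$
Until the end of this proof, expectations are conditional on a design in this event.

*Step 2: the weights.* The variables $\eta_i=T_i-p_i$ are independent, centered and bounded by one. For a tuple $\mathbf j=(j_1,\dots,j_k)$ of distinct indices, of length $|\mathbf j|=k\ge1$, let
$$\Pi(\mathbf j)=\eta_{j_1}G_{j_1j_2}\eta_{j_2}\cdots G_{j_{k-1}j_k}\eta_{j_k}(1+r_{j_k}).$$
Fix an integer $k_0\ge2/(1-\omega)$. For every $i\le n$, treated or not, define
$$\tilde w_i=r_i+\sum_{|\mathbf j|<k_0,\ i\notin\mathbf j}G_{ij_1}\Pi(\mathbf j),\qquad\text{and let}\qquad\theta=\sum_{|\mathbf j|\le k_0}\Pi(\mathbf j)H^{-1}K_{j_1}.$$
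Grouping tuples by their first index gives
$$\eta_i(1+\tilde w_i)=\sum_{|\mathbf j|\le k_0,\ j_1=i}\Pi(\mathbf j),\qquad H\theta=\sum_i\eta_i(1+\tilde w_i)K_i.\tag{A.9}$$

Suppose $u(\mathbf j)$ are vectors in a Hilbert space, determined by the design, with $\|u(\mathbf j)\|\le b_{j_1}$. Then, for $k\le k_0$,
$$\mathbb E\Big\|\sum_{|\mathbf j|=k}\Pi(\mathbf j)u(\mathbf j)\Big\|^2\le C\bar\ell^{\,k-1}\sum_ib_i^2.\tag{A.10}$$
To see this, note that monomials in $\eta$ on different index sets are orthogonal, and that each set has $k!$ orderings. The left side is therefore at most $k!\,\kappa^{-2}\sum_{\mathbf j}b_{j_1}^2G_{j_1j_2}^2\cdots G_{j_{k-1}j_k}^2$. Now sum over $j_k,\dots,j_2$ in turn using (A.8).

By (A.8) and (A.10), $\mathbb E(\tilde w_i-r_i)^2\le CG_{ii}$, which proves (A.7).

For nonnegativity, observe that $\tilde w_i-r_i$ is a multilinear polynomial in $\eta$ of degree less than $k_0$. By convexity in each coordinate, its even moments can only increase if the $\eta_j$ are replaced with independent uniform signs. The bound (A.10) remains valid for such signs. For a polynomial of degree at most $k_0$ in uniform signs, the $L_{2l}$ norm is at most $(2l-1)^{k_0/2}$ times the $L_2$ norm [17, Thm. 9.21]. Hence $\mathbb E(\tilde w_i-r_i)^{2l}\le C_l\bar\ell^{\,l}$. Choosing an integer $l>1/(1-\omega)$ and taking a union bound gives $\max_i|\tilde w_i-r_i|=o_p(1)$. Since $r_i\ge\kappa$ by (iv), all weights are nonnegative with probability tending to one.

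*Step 3: the residual.* Let $z_i=\theta(X_i)-(\tilde w_i-r_i)=z_i'+z_i''$, where
$$z_i'=\sum_{|\mathbf j|<k_0,\ i\in\mathbf j}G_{ij_1}\Pi(\mathbf j),\qquad z_i''=\sum_{|\mathbf j|=k_0}G_{ij_1}\Pi(\mathbf j).$$
Let $e_i$ be the standard basis of $\mathbb R^n$. The vectors $E_i=(e_i,q_iK_i)\in\mathbb R^n\oplus\mathcal H$ have bounded norm, and
$$\sum_iz_i'E_i=\sum_{|\mathbf j|<k_0}\Pi(\mathbf j)\sum_{i\in\mathbf j}G_{ij_1}E_i.$$
By (A.8), the inner sum has norm at most $C(\bar\ell G_{j_1j_1})^{1/2}$. So (A.10) gives $\mathbb E\|\sum_iz_i'E_i\|^2\le C\bar\ell\sum_iG_{ii}$.

Also by (A.10), $\mathbb E(z_i'')^2\le C\bar\ell^{\,k_0}$, whence $\mathbb E\|\sum_iz_i''E_i\|^2\le Cn^2\bar\ell^{\,k_0}\le C$. Since $\bar\ell N_n=Cn\Lambda_n^2$, we obtain
$$\|z\|_2^2+\Big\|\sum_iq_iz_iK_i\Big\|^2=O_p(h_n^2).\tag{A.11}$$

*Step 4: the imbalance.* Using $q_ir_i=p_i$,
$$T_i-(1-T_i)\tilde w_i=\eta_i(1+\tilde w_i)-q_i\theta(X_i)+q_iz_i.\tag{A.12}$$
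Multiply by $K_i$ and sum. By (A.9), the result is $\Delta(\tilde w)=\lambda\theta+\sum_iq_iz_iK_i$. Together with (A.11), this proves (A.5).

Given $f$, let $\bar f=H^{-1}\sum_iq_if(X_i)K_i$. This function minimizes $\sum_iq_i(f-g)(X_i)^2+\lambda\|g\|^2$ over $g\in\mathcal H$, so $\sum_i(f-\bar f)(X_i)^2=O_p(na_n(f)^2)$. Moreover, $\sum_iq_i\theta(X_i)f(X_i)=\langle H\theta,\bar f\rangle$. By (A.9) and (A.12),
$$\Delta(\tilde w;f)=\sum_{|\mathbf j|\le k_0}\Pi(\mathbf j)\,(f-\bar f)(X_{j_1})+\sum_iq_iz_if(X_i).$$
The first sum is $O_p(\sqrt n\,a_n(f))$ by (A.10). The second is $O_p(\sqrt n\,a_n(f)h_n)$ by (A.1) and (A.11). This proves (A.6). $\square$

PROOF OF THM. 1. Condition (ii) gives $(1+R)^{-1}\le N_n\le Rn$, so $h_n^2\le CN_n\le Cn$. Take $\tilde w$ and $\theta$ from Lemma 7. Weight vectors on $\mathcal T_0$ are extended by zero when we apply $|\cdot|_*$.

We first normalize. Since $a_n(1)\le\sqrt{R/n}$, (A.6) gives $n_1-\sum_{\mathcal T_0}\tilde w_i=O_p(h_n)$. So, with probability tending to one, $w^\circ=n_1\tilde w/\sum_{\mathcal T_0}\tilde w_i$ is well defined and $w^\circ/n_1\in\mathcal W^{\rm simplex}$. By nonnegativity,
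$$|w^\circ-\tilde w|_*\le C\|w^\circ-\tilde w\|_1=C\Big|n_1-\sum_{\mathcal T_0}\tilde w_i\Big|=O_p(h_n).$$

For $u\in\mathcal H$, define
$$\Phi_u(w)=\lambda^{-1}\|\Delta(w)-\lambda u\|^2+\sum_{\mathcal T_0}\{w_i-u(X_i)\}^2.$$
When the squares are expanded, the two terms in $\sum_{\mathcal T_0}w_iu(X_i)$ cancel. Thus $\Phi_u$ differs from the KOM objective by a quantity free of $w$, and the KOM solution satisfies $\Phi_u(w)\le\Phi_u(w^\circ)$. Since $\Phi_u^{1/2}$ is the norm of an affine function of the weights, the triangle inequality gives $|w-w^\circ|_*\le C\Phi_u(w^\circ)^{1/2}$.

Choose $u=\theta+g$, where $g$ attains $a_n(r)$. We have $\|g\|^2+\sum_i(r-g)(X_i)^2=O_p(na_n(r)^2)$. Combining this with (A.5) and the normalization bound gives $\Phi_u(w^\circ)=O_p(na_n(r)^2+h_n^2)$. Therefore
$$|w-\tilde w|_*=O_p\big(\sqrt n\,a_n(r)+h_n\big).$$
Part (b) follows from this and (A.7). By (A.1) and (A.6),
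$$\Delta(w;f_0)=O_p\big(\sqrt n\,a_n(f_0)\{\sqrt n\,a_n(r)+h_n\}\big).$$
Dividing by $n_1$ gives (a). Every probability bound used depends only on the stated constants, which gives uniformity. $\square$

PROOF OF THM. 2. For $f$ in the closure of $\mathcal H$,
$$a_n(f)^2=\sum_j\frac{\mathbb E[f(X)\phi_j(X)]^2}{1+n\mu_j}\le n^{-s}\|f\|_{(s)}^2.$$
For a fixed kernel and law, with $s<1$ and $\|f\|_{(s)}<\infty$, dominated convergence improves this to $o(n^{-s})$. Also, $\Lambda_n\le Cn^{(\gamma+\omega)/2-1}$.

Asn. 2 implies $\sigma_0^2\le R/\kappa$. Conditioning on $X_{1:n},T_{1:n}$ and using Thm. 1(b), we can therefore rewrite (2.1) as
$$\hat\tau_W-\mathrm{SATT}=B(W;f_0)+\frac1{n_1}\sum_i\xi_i\epsilon_i+O_p\Big(n^{-1/2}\big\{a_n(r)+\sqrt{N_n/n}\big\}\Big).$$
Part (a) now follows from Thm. 1(a).

For (b), the last term is $o_p(n^{-1/2})$, because $a_n(r)\to0$ and $N_n=o(n)$. If $s<1$, then $a_n(f_0)=o(n^{-s/2})$ and $a_n(r)+\Lambda_n+n^{-1/2}=O(n^{-(1-s)/2})$. If $s=1$, then $a_n(f_0)=O(n^{-1/2})$ and $a_n(r)+\Lambda_n\to0$. In both cases $B(W;f_0)=o_p(n^{-1/2})$. Since $n_1/n\to\pi$, the estimator is efficient. $\square$

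PROOF OF THM. 3. Let $\mathcal X=\{0\}\cup\mathbb N^2$ and $\mathcal K(x,x')=1+k(x)\mathbb I[x=x']$, where $k(0)=0$ and $k(M,j)=1/M$. The norm is
$$\|g\|^2=g(0)^2+\sum_{M,j}M\{g(M,j)-g(0)\}^2.$$
Given integers $J,M$ with $JM\le n/2$, put probability $M/n$ on each point $(M,1),\dots,(M,J)$ and the remainder on $0$. Call these points cells $1,\dots,J$ and cell $0$. Let the residuals be independent standard normal variables, and let
$$f_0=h\,\mathbb I[x\ne0],\qquad h=(JM)^{-1/2}n^{(1-s)/2}.$$
Hölder's inequality gives $\|g\|_{(s)}\le\|g\|_P^{1-s}\|g\|^s$. Applying it to $h$ times the indicator of the $J$ cells shows $\|f_0\|_{(s)}\le1$.

For every $g$, we have $g(0)^2\le2\|g\|_P^2$, and $g(M,j)^2$ is at most both $(n/M)\|g\|_P^2$ and $2g(0)^2+2\|g\|^2/M$ for $j\le J$. Hence
$$\ell_\mu(0)\le2,\qquad\ell_\mu(M,j)\le\min\{n/M,\ 4+2/(M\mu)\}.\tag{A.13}$$

KOM can be solved explicitly here. Let $n_{1j},n_{0j}$ count the treated and control units in cell $j$. Minimize the objective subject only to $\sum_iw_i=n_1$. With multiplier $\zeta$, each control in cell $0$ has weight $\zeta$, and each control in cell $j\ge1$ has weight $(n_{1j}+\lambda M\zeta)/(n_{0j}+\lambda M)$. The imbalance in cell $j$ is $\rho_j(n_{1j}-\zeta n_{0j})$, where $\rho_0=1$ and $\rho_j=\lambda M/(n_{0j}+\lambda M)$.

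These imbalances sum to zero, so $\zeta\ge0$. The weights are therefore nonnegative and solve the simplex problem. Let $U=\sum_{j\ge1}\rho_j(n_{1j}-n_{0j})$ and $V=\sum_{j\ge1}\rho_jn_{0j}$. Eliminating $\zeta$ gives
$$B(W;f_0)=\frac h{n_1}\cdot\frac{Un_{00}-V(n_{10}-n_{00})}{V+n_{00}}.$$

We always take $p(0)=1/2$. Then $n_{00}\ge n/5$ with probability tending to one, $n_{10}-n_{00}=O_p(\sqrt n)$, and $V=O_p(JM)$. Since $V+n_{00}\le n$ and $JM\le n$, on the event $U\ge0$ we get
$$B(W;f_0)\ge\frac h{n_1}\big\{U/5-O_p(\sqrt{JM})\big\}.\tag{A.14}$$

*First family.* Take $J=1$ and $M=\lfloor n/2\rfloor$, with $p=\frac12+\frac14n^{-t/2}$ in cell 1. By (A.13) the leverage is bounded, so (iii) and (v) hold. The odds equal one plus $O(n^{-t/2})$ times the indicator of cell 1, so $\|r\|_{(t)}\le C$.

If $s+t<1$, then $U\ge cn^{1-t/2}$ with probability tending to one, and this dominates $\sqrt{JM}$. By (A.14), $B(W;f_0)\ge cn^{-(s+t)/2}$ with probability tending to one.

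*Second family.* Suppose $\gamma+\omega>1+s$. Take $p\equiv1/2$, $M=\lceil80n^{1-\omega}\rceil$ and $J=\lfloor n^\gamma/200\rfloor$. Then $JM\le n/2$, $M=o(J)$ and $r\equiv1$. Considering $\mu\le1/n$ and $\mu>1/n$ separately in (A.13) gives (iii). Condition (v) follows from
$$\mathbb E\,\ell_\mu(X)\le6+J\min\{1,2/(n\mu)\}\le C\mu^{-\gamma}.$$

Condition on the cell totals $m_j=n_{0j}+n_{1j}$. The summands of $U$ are then independent, with total variance at most $\sum_{j\ge1}m_j=O_p(JM)$. If $y,y'$ are independent $\mathrm{Binomial}(m_j,1/2)$ variables, the $j$th summand has mean
$$-2\operatorname{Cov}\Big(y,\frac{\lambda M}{y+\lambda M}\Big)=\mathbb E\frac{\lambda M(y-y')^2}{(y+\lambda M)(y'+\lambda M)}\ge\frac{\lambda Mm_j}{2(m_j+\lambda M)^2}.$$
This is nonnegative, and it is at least $c$ when $|m_j-M|\le M/2$. By Chebyshev's inequality, each cell violates this condition with probability at most $4/M\le1/20$. So at least half the cells satisfy it with probability at least $0.9$.

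Since $\sqrt{JM}=o(J)$, (A.14) gives, with probability at least $0.9-o(1)$,
$$B(W;f_0)\ge chJ/n\ge cn^{-(s+2-\gamma-\omega)/2}.$$

In both families, given $X_{1:n},T_{1:n}$, the error is normal with mean $B(W;f_0)$ and variance at least $1/n$. Its absolute value is at least $\max\{|B(W;f_0)|,\frac12n^{-1/2}\}$ with probability at least $1/2$. Use the second family if $\chi=(s+2-\gamma-\omega)/2<1/2$, and the first family otherwise. $\square$

PROOF OF COR. 4. On the cube, the Matérn RKHS is $H^m$ up to equivalence of norms. By interpolation, $\|\cdot\|_{(s)}$ is equivalent to the norm of $H^{sm}$ [14, Sec. 4]. The Gagliardo–Nirenberg inequality gives $\|g\|_\infty\le C\|g\|_P^{1-d/(2m)}\|g\|^{d/(2m)}$, and hence $\ell_\mu\le C\mu^{-d/(2m)}$. Apply Thm. 2(b) with $s=\beta/m$, $t=\alpha/m$ and $\gamma=\omega=d/(2m)$.

For (b), the RKHS embeds continuously in $H^d$. The same inequality therefore allows $\gamma=\omega=1/2$. $\square$

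PROOF OF THM. 5. *Feasible weights.* Fix $\delta\in(0,1)$ and $b\ge1$. Call $x$ a tail point if $\mathcal K(x,x)>b$, and let
$$\varepsilon(b)=\mathbb E\big[T\,\mathcal K(X,X)\,\mathbb I[\mathcal K(X,X)>b]\big].$$
By (ii), $\varepsilon(b)\to0$ as $b\to\infty$. Apply Lemma 6 to the kernel whose feature map is $K_x$ off the tail and zero on it. This kernel has effective dimension $o(n)$, and the resulting weights equal $r_i$ on the tail. Since $\mathbb E[\xi_i^2\mid X_i]\le p_i/\kappa$,
$$\mathbb E\|\Delta(\tilde w)\|^2\le o(n)+Cn\varepsilon(b),\tag{A.15}$$
with $C$ free of $b$.

Put $L'=(1+\delta)L$ and $x_i=\tilde w_i/L'\in[0,1]$ for $i\in\mathcal T_0$. We round $x_i$ to $U_i\in\{0,1\}$. On the tail, use independent Bernoulli draws. Their contribution to $\sum_i(U_i-x_i)K_i$ has second moment at most $Cn\varepsilon(b)$.

Off the tail, use the Gram–Schmidt walk [18]. For vectors $v_i$ of norm at most one and any $x_i\in[0,1]$, it produces random $U_i\in\{0,1\}$ such that $\sum_i(U_i-x_i)v_i$ is subgaussian with a universal constant. In particular,
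$$\mathbb E\Big\langle y,\sum_i(U_i-x_i)v_i\Big\rangle^2\le C\|y\|^2\quad\text{for all }y.$$
Following [19], take $v_i=(e_i,K_i/\sqrt b)/\sqrt2$. Choosing $y$ in either component shows that, for $g\in\mathcal H$ and given the data,
$$\mathbb E\Big\{\sum_i(U_i-x_i)g(X_i)\Big\}^2\le C\min\Big\{\sum_ig(X_i)^2,\ b\|g\|^2\Big\},$$
where the sums run over the controls off the tail. Summing over an eigenbasis of $\sum_iK_i\otimes K_i$ bounds the mean squared rounding error by $Cb\operatorname{df}(\sum_iK_i\otimes K_i)$. By (A.2) for the truncated kernel, this has mean $o(n)$. So (A.15) also holds for $\Delta(L'U)$.

Let $b\to\infty$ sufficiently slowly. Both $w'=\tilde w$ and $w'=L'U$ then satisfy $\|\Delta(w')\|=o_p(\sqrt n)$. Since $1\in\mathcal H$, we have $\sum_iw_i'=n_1+o_p(\sqrt n)$. Also, $n_1^{-1}\sum_{\mathcal T_1}\|K_i\|=O_p(1)$. Normalizing $w'$ to sum to one therefore gives weights with $\mathfrak B=o_p(n^{-1/2})$. They lie in $\mathcal W^{\rm simplex}$ in the first case and in $\mathcal W^{\rm subsets}$ in the second.

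Compare KOM with these weights and let $\delta\downarrow0$. This yields
$$n\mathfrak B^2(W)/\lambda+n\|W\|_2^2\le v+o_p(1),\tag{A.16}$$
where $v=\mathbb E[r(X)\mid T=1]/\pi$ in case (a) and $v=L/\pi$ in case (b).

*Convergence of weighted means.* For every $f\in L_2(P)$, in probability,
$$\sum_{\mathcal T_0}W_if(X_i)\to\mathbb E[f(X)\mid T=1].\tag{A.17}$$
For $f\in\mathcal H$, this follows from $\mathfrak B(W)=o_p(1)$. It extends to $L_2(P)$ by density and Cauchy–Schwarz, because $n\|W\|_2^2=O_p(1)$.

*Case (a).* By (A.17) with $f=r$ and the law of large numbers,
$$n\sum_{\mathcal T_0}(W_i-r_i/n_1)^2=n\|W\|_2^2-v+o_p(1).$$
By (A.16), both this quantity and $n\mathfrak B^2(W)$ are $o_p(1)$. Efficiency follows from (2.1).

*Case (b).* Here $\|W\|_2^2=1/|S|$. For $0<\eta<L$, let $A=\{r>L-\eta\}$. We have
$$\mathbb P(X\in A\mid T=1)\ge(L-\eta)\,\mathbb P(X\in A,T=0)/\pi>0.$$
The total weight on $A$ is at most the number of controls in $A$ divided by $|S|$. By (A.17), $n/|S|\ge(L-\eta)/\pi-o_p(1)$. Since $\eta$ is arbitrary, (A.16) gives $n/|S|\to L/\pi$ and $n\mathfrak B^2(W)\to0$ in probability.

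The bias in (2.1) is therefore $o_p(n^{-1/2})$. By (A.17) with $f=\sigma_0^2$, the conditional variance of the remaining terms, multiplied by $n$, converges to the stated variance.

It remains to check the conditional Lindeberg condition. For the controls, apply (A.17) to $x\mapsto\mathbb E[\epsilon^2\,\mathbb I[|\epsilon|>y]\mid X=x,T=0]$. For the treated, apply the law of large numbers to the corresponding function with $T=1$. Both limits vanish as $y\to\infty$, and all coefficients in (2.1) are $O_p(1/n)$. The Lindeberg central limit theorem, applied conditionally on $X_{1:n},T_{1:n}$, completes the proof. $\square$
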